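# The approximability of adaptable s–t connection with a fixed recovery budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the adaptable robust connection problem (ARCP) of Adjiashvili and Zenklusen, one buys as few edges as possible so that s and t are connected and can be reconnected with at most r further edges after any f failures. We fix r and let f be part of the input. For r = 1 we give a 2-approximation algorithm, and prove that no smaller constant is achievable, even in simple graphs, unless NP ⊆ BPP. For r = 2 we give an O(log f)-approximation algorithm and exclude every constant factor, assuming the Unique Games Conjecture and P ≠ NP. Unless P = NP, there is no $2^{\log^{1-\varepsilon}|E|}$-approximation for r = 3 and no $|E|^{1-\varepsilon}$-approximation for r ≥ 4. Testing feasibility is coNP-complete for every fixed r ≥ 1. All hardness results except the first use parallel edges.

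*Keywords:* Robust optimization, s–t connectivity, Adaptability, Hardness of approximation, Unique games

## 1. Introduction

A network that can be repaired needs less redundancy than one that cannot. Without repairs, two terminals survive f edge failures only if they are joined by f + 1 edge-disjoint paths, and a cheapest such network is found by a flow computation. If a few edges can be added after the failures, a smaller network may suffice. We ask how much of this saving an efficient algorithm can realize.

Adjiashvili and Zenklusen [2] modeled the situation as follows.

**Adaptable robust connection problem (ARCP):**

*Input:* An undirected graph $G=(V,E)$, terminals $s,t\in V$, and integers $f,r\ge0$.

*Problem:* Minimize $|S|$ over the sets $S\subseteq E$ that contain an s–t path and have the following property. Whenever at most f edges are deleted from G, some remaining s–t path has at most r edges outside S.

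We call such sets *feasible* and denote the optimum by OPT. Parallel edges are allowed unless stated otherwise. As in [2], we assume that G has f + 1 edge-disjoint s–t paths.

The algorithms in [2] treat f = 1. They are exact for r = 1 and have ratio 2 for general r. When both f and r belong to the input, [2] shows that it is NP-hard to tell OPT = 1 from OPT ≥ 2. For fixed r, the complexity of both optimization and feasibility testing is left open there.

**Main contribution.** We show that for unbounded f the approximability of ARCP changes with each of the first three recovery edges.

| Budget | Achievable ratio | Excluded ratio | Assumption |
|---|---|---|---|
| r = 1 | 2 | $2-\varepsilon$ | NP ⊄ BPP |
| r = 2 | $1+3H_{f+1}$ | every constant | Unique Games Conjecture, P ≠ NP |
| r = 3 | | $2^{\log^{1-\varepsilon}\lvert E\rvert}$ | P ≠ NP |
| fixed r ≥ 4 | | $\lvert E\rvert^{1-\varepsilon}$ | P ≠ NP |

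Here $H_k=1+\frac12+\dots+\frac1k$, and ε > 0 is arbitrary. The first lower bound holds for simple graphs, and the others use parallel edges. With parallel edges, we also prove that testing feasibility is coNP-complete for each fixed r ≥ 1.

The main results are the first two lower bounds. When s and t are not adjacent, our algorithm for r = 1 simply buys f + 1 edge-disjoint paths. So in the worst case, an efficient algorithm cannot beat the ratio obtained by ignoring the recovery edge. The construction for r = 2 rests on Hilbert's inequality.

Section 2 discusses earlier work. Section 3 describes the feasible sets and gives the algorithms. The lower bounds are proved in Section 4, and Section 5 collects open questions.

## 2. Related work

Several neighboring models have been studied. Büsing [5] considers paths that may be modified after uncertain costs are revealed. Adjiashvili [1] considers paths that must survive failures among designated edges, without recovery. We know of no published approximation algorithm or hardness result for ARCP with $r\in\{1,2,3\}$ and unbounded f.

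The reduction in [2] starts from the length-bounded cut problem, which asks for a smallest edge set meeting all s–t paths of length at most r. Baier et al. [4] proved this problem NP-hard for each fixed r ≥ 4. Our bound for r ≥ 4 is a simple amplification of these two results. For r ≤ 3 the cut problem is polynomial, by Mahjoub and McCormick [19], so this route is closed.

Lee [17] excluded constant ratios for length-bounded cut under the Unique Games Conjecture, building on Svensson [23]. There the length bound grows with the ratio. Moreover, hardness of attacking one network does not imply hardness of designing one, because a few additional edges may defeat the attack. Our reductions have to control all cheap networks at once.

We use the long code reduction of Khot, Kindler, Mossel and O'Donnell [14], together with an inequality of Dinur, Mossel and Regev [8]. For r = 1 we sparsify a game at random, an idea due to Trevisan [24]. Lee and Manurangsi [18] obtained sharp constants this way by starting from games whose soundness is nearly the inverse of the alphabet size. We need a version of their argument for tuples of labels. For r = 2 we borrow the use of heavy edges inside long codes from the conversions of integrality gaps into hardness in [10,20].

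## 3. One or two recovery edges

### 3.1. The feasible set

Throughout, r ≥ 1 and $\lambda=f+1$.

**Definition 1.** A *level function* is a map $x:V\to\{0,\dots,r+1\}$ with $x(s)=0$ and $x(t)=r+1$. An edge is *gentle* if the levels of its ends differ by exactly one, and *steep* if they differ by more. For $S\subseteq E$, let $\mathrm{cost}_S(x)$ be the number of steep edges of G plus the number of gentle edges of S.

**Lemma 2.** *A set S containing an s–t path is feasible if and only if $\mathrm{cost}_S(x)\ge\lambda$ for every level function x.*

**Proof.** If $\mathrm{cost}_S(x)\le f$, delete the counted edges. The remaining edges of S preserve the level, and the other remaining edges change it by at most one. Hence every remaining s–t path has at least r + 1 edges outside S.

Conversely, suppose that a set F of at most f failures cannot be repaired. Give the edges of S length 0 and all others length 1. Let $x(v)$ be the distance from s to v in $G-F$, truncated at r + 1. This is a level function, and every counted edge lies in F. □

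Given a *height function* $h:V\to\mathbb Z$ and an integer θ with $h(s)\le\theta\le h(t)-r-1$, we define the level function
$$x_\theta(v)=\min\{\max\{h(v)-\theta,0\},\,r+1\},$$
which we call a *window* of h. Each edge is gentle in at most r + 1 windows. Indeed, there are r + 1 pairs of consecutive levels. Each pair contains a level strictly between 0 and r + 1, and therefore determines θ.

Our algorithms are analyzed with heights obtained from flows. Call a family of k edge-disjoint s–t paths *optimal* if its total length is minimum. Denote this length by $C_k$, and put $D_k=C_k-C_{k-1}$.

**Lemma 3.** *For $1\le k\le\lambda$ there is a function $h:V\to\{0,\dots,D_k\}$ with $h(s)=0$ and $h(t)=D_k$ that has the following property. For every optimal family of k − 1 or of k paths, h increases strictly along each path, and changes by at most one on each edge outside the family.*

**Proof.** We use minimum-cost flow duality [22]. Since $C_k$ is convex in k, all these families maximize $D_k\cdot\text{value}-\text{cost}$ among s–t flows with unit capacities and costs. An integral optimal dual solution is a potential h with $h(s)=0$ and $h(t)=D_k$. The asserted properties are the complementary slackness conditions. They are preserved when h is truncated to $[0,D_k]$. □

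### 3.2. A 2-approximation algorithm for r = 1

If s and t are joined by at least λ edges, any one of them is an optimal solution. Otherwise we compute an optimal family of λ paths, and return the union A of its paths of length at least two. The set A contains an s–t path. It is feasible, because some path of the family survives any f failures.

**Theorem 4.** *ARCP with r = 1 has a polynomial 2-approximation algorithm.*

**Proof.** Take h from Lemma 3 with k = λ, and put $D=D_\lambda\ge2$. All edges joining s to t belong to the family. Consider D level functions: the windows $x_0,\dots,x_{D-2}$, and the function $x^*$ equal to 1 on $V\setminus\{s,t\}$.

Only edges of the family are ever steep. An edge joining s to t is steep all D times. A path of length $\ell\ge2$ in the family has no steep edge under $x^*$. Under $x_\theta$ it has none if it visits height θ + 1, and exactly one otherwise. It therefore contributes $D-\ell$ steep edges in total. The total over the family is $\lambda D-|A|$.

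An edge with no terminal end is gentle in at most two windows, and is not gentle under $x^*$. An edge with a terminal end is gentle in at most one window. So every edge is gentle at most twice. Summing Lemma 2 for an optimal solution gives
$$\lambda D\le\lambda D-|A|+2\,\mathrm{OPT}.\qquad\square$$

### 3.3. A logarithmic approximation algorithm for r = 2

Compute an optimal family of λ paths. Drop the paths of length one, remove the first two edges of every other path, and add a shortest s–t path. The resulting set is feasible, again because some path of the family survives.

**Theorem 5.** *ARCP with r = 2 has a polynomial $(1+3H_{f+1})$-approximation algorithm.*

**Proof.** We have $D_k=1$ exactly when k is at most the number of edges joining s to t. Hence the output has at most $\mathrm{OPT}+\sum_{k=1}^{\lambda}\max\{D_k-2,0\}$ edges.

Fix k with $D_k\ge3$. Take h from Lemma 3 and an optimal family of k − 1 paths. In each of the $D_k-2$ windows, the levels rise monotonically from 0 to 3 along each path. So each path has at most one steep edge, and no other edge is steep. By Lemma 2, an optimal solution has at least $\lambda-k+1$ gentle edges in each window. Each edge is gentle in at most three windows, so
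$$(D_k-2)(\lambda-k+1)\le3\,\mathrm{OPT}.$$
Summing the resulting bounds on $D_k-2$ proves the theorem. □

## 4. Complexity of ARCP with fixed r

### 4.1. Unique games

Write $[R]=\{1,\dots,R\}$. A *unique game* over $[R]$ has left variables W, right variables W′, and a multiset of constraints $(w,v,\tau)$, where $w\in W$, $v\in W'$ and τ is a permutation of $[R]$. A labeling σ satisfies this constraint if $\sigma(w)=\tau(\sigma(v))$. The *value* of the game is the largest fraction of constraints satisfied by a labeling.

The 2-to-2 Games Theorem [7,15] implies the following. For every sufficiently small γ > 0 there is an R for which it is NP-hard to distinguish value at least 1/3 from value at most γ. The Unique Games Conjecture [13] is the same statement with 1 − γ in place of 1/3. A proof of the conjecture has been announced in [21]. We keep it as an explicit hypothesis, and need it only for r = 2. In both statements we may assume, by the standard transformations [16], that all left variables have the same degree.

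Let T be a rational symmetric stochastic matrix on a finite set Ω. Suppose that the largest absolute value ρ of its eigenvalues on the complement of the constants satisfies $0<\rho<1$. Put $Y=W'\times\Omega^R$. For a constraint $e=(w,v,\tau)$ and $z\in\Omega^R$, put $e(z)=(v,z\circ\tau)\in Y$.

*The T-test:*

1. Choose $w\in W$ uniformly, and two independent uniform constraints $e,e'$ at w.
2. Choose $z\in\Omega^R$ uniformly. Obtain z′ by applying T independently to each coordinate.
3. Output $(y,y')=(e(z),e'(z'))$.

A labeling σ defines a map $\hat\sigma:Y\to\Omega$ by $\hat\sigma(v,z)=z_{\sigma(v)}$. If σ satisfies e and e′, then
$$\hat\sigma(y)=z_{\sigma(w)}\quad\text{and}\quad\hat\sigma(y')=z'_{\sigma(w)}.\tag{1}$$

Let $\Gamma_\rho(\mu,\nu)$ be the probability that two standard Gaussians with correlation ρ lie below their μ- and ν-quantiles, respectively. We have $\Gamma_{-\rho}(\mu,\nu)>0$ for $\mu,\nu>0$. Gaussian hypercontractivity gives $\Gamma_\rho(\mu,\mu)\le\mu^{2/(1+\rho)}$. The following lemma is the usual decoding argument [14].

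**Lemma 6.** *For every T and η > 0 there is a γ > 0, independent of R, with the following property. If the game has value at most γ and $\varphi,\psi:Y\to[0,1]$, then all but an η fraction of the $w\in W$ satisfy*
$$\Gamma_{-\rho}(\mu,\nu)-\eta\le\mathbb E[\varphi(y)\psi(y')\mid w]\le\Gamma_\rho(\mu,\nu)+\eta,$$
*where $\mu=\mathbb E[\varphi(y)\mid w]$ and $\nu=\mathbb E[\psi(y')\mid w]$.*

**Proof.** Let $\varphi^w(z)$ be the average of $\varphi(e(z))$ over the constraints e at w, and define $\psi^w$ likewise. The middle term is $\langle\varphi^w,T^{\otimes R}\psi^w\rangle$. By [8, Theorem 3.1], there are ζ > 0 and k, depending only on T and η, such that both bounds hold unless some coordinate i has degree-k influence at least ζ on both functions.

Label each exceptional w with such an i. Influence is convex. Hence for at least a ζ/2 fraction of the constraints $(w,v,\tau)$ at w, the coordinate $\tau^{-1}(i)$ has degree-k influence at least ζ/2 on $\varphi(v,\cdot)$. Each v has at most $2k/\zeta$ coordinates this influential, and we label v with a random one, if there is any. If an η fraction of W is exceptional, the value is therefore at least $\eta\zeta^2/(4k)$. Choose γ smaller than this. □

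### 4.2. The factor 2 is optimal for r = 1

The reduction exploits the following contrast. If λ paths pass through few vertices, buying about half of their edges can suffice. If all such systems of paths are nearly forests, a solution needs almost as many edges as the paths have. We begin with a game that is hard to satisfy even with several labels per variable.

**Lemma 7.** *Fix a rational $\varepsilon\in(0,1/2)$ and integers $q>K\ge1$. It is NP-hard to distinguish unique games over $[q]$ of value at least ε/9 from those with the following property.*

(∗) *For every $k\in[K]$, every assignment of ordered k-tuples of distinct labels to the variables satisfies, in all k coordinates simultaneously, at most a $2(q-K)^{-k(1-2\varepsilon)}$ fraction of the constraints.*

**Proof.** Start with a game of value at least 1/3 or at most γ. Let $\Omega=[q]$. Let T keep a symbol with probability ε and resample it uniformly otherwise, so that ρ = ε. A permutation α of $[q]$ acts on Y by $\alpha(v,z)=(v,\alpha\circ z)$.

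Each side of the new game is a copy of Y. To generate a constraint, draw $(y,y')$ from the T-test, and draw independent uniform permutations $\alpha,\alpha'$ of $[q]$. The constraint joins the left variable $\alpha y$ to the right variable $\alpha'y'$. It accepts labels $i,i'$ when $\alpha^{-1}(i)=\alpha'^{-1}(i')$. This distribution is represented by a multiset of polynomial size.

Suppose that σ has value at least 1/3. By convexity it satisfies both e and e′ with probability at least 1/9. Since $\hat\sigma(\alpha y)=\alpha(\hat\sigma(y))$, equation (1) shows that $\hat\sigma$ has value at least ε/9.

Suppose now that the value is at most γ. Let A and A′ assign k-tuples to the two sides, and let $Q=q(q-1)\cdots(q-k+1)$ be the number of tuples. For each tuple u put
$$\varphi_u(y)=\Pr_\alpha[\alpha^{-1}A(\alpha y)=u],$$
and define $\psi_u$ from A′ in the same way. Given w, the variable $\alpha y=e(\alpha\circ z)$ is independent of α. Thus $\varphi_u$, and likewise $\psi_u$, has conditional mean exactly $1/Q$. By Lemma 6 the satisfied fraction is
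$$\sum_u\mathbb E[\varphi_u(y)\psi_u(y')]\le Q\bigl(Q^{-2/(1+\varepsilon)}+2\eta\bigr)\le2Q^{-(1-2\varepsilon)},$$
provided η is small enough in terms of q and K. Finally, $Q\ge(q-K)^k$. □

**The construction.** Let $1/\varepsilon\ge10$ be an integer. Put $c=\varepsilon/9$ and $m=20/(c\varepsilon)$. Let d be an even multiple of $1/(c\varepsilon)$ with $\varepsilon^2c^2d\ge m(m+1)$. Put
$$\Delta=\frac{50md}{c\varepsilon},\qquad K=\frac{md(\Delta+1)^m}{\varepsilon},$$
and let q be sufficiently large in terms of these constants.

Take a game from Lemma 7, remove its isolated variables, and repeat every constraint $\Delta/c$ times. Let n be the resulting number of constraints. Then $cn$ is an integer and all degrees are at least Δ. Put
$$N=cdn,\qquad\lambda=(1-2\varepsilon)N.$$

We form layers $0,\dots,m$, each consisting of n *slots*. In an even layer, each left variable owns as many slots as its degree. In an odd layer the same holds for the right variables.

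Between each two consecutive layers we draw $dn$ numbered *samples*, all independently. A sample consists of a uniform constraint and, for each of its two variables, a uniform slot of that variable in the appropriate layer. Each slot of a sample is thus uniform in its layer. A sample is *discarded* if one of its slots lies in more than Δ samples, or if another sample has the same two slots.

Besides s and t, the graph G has the following parts.

- Each slot a has q *label vertices* $(a,i)$, $i\in[q]$.
- Each retained sample, with slots a and b, gives q *sample edges*. They join $(a,i)$ to $(b,i')$ for the pairs of labels accepted by its constraint.
- Each slot a in layer 0 has a *gate* vertex. The gate is joined by d paths of length two to s, and by d such paths to each $(a,i)$. Layer m is attached to t in the same way.
- There are λ *spare* s–t paths of length m + 1.

All these paths have private inner vertices, so G is simple.

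**Lemma 8.** *If the game has value at least c, then $\mathrm{OPT}\le(\frac12+\varepsilon)mN$ with probability at least 4/5.*

**Proof.** Fix a labeling and exactly $cn$ constraints that it satisfies. Call these constraints, and the samples using them, *good*. For each slot a, let $\bar a$ be the label vertex selected by the labeling. Let S consist of

- the edge $\bar a\bar b$ for each retained good sample with an odd number, where a and b are its slots;
- for each slot a in layer 0 or m, the 2d paths joining its gate to the terminal and to $\bar a$;
- one spare path.

Given a sample, the expected number of other samples at either one of its slots is at most 2d. The expected number of others with the same two slots is at most $d/\Delta$. So it is discarded with probability at most $5d/\Delta$. The expected number of discarded samples is at most $\varepsilon N/10$. With probability at least 9/10, at most $\varepsilon N$ are discarded.

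Fix a map ξ from the slots to $\{0,1,2\}$. Let $Z(\xi)$ count the good samples, discarded or not, on whose slots ξ differs by two, together with the odd-numbered good samples on whose slots it differs by one.

Conditioned on being good, a sample has a slot $a_j$ in layer j whose distribution is the same whether the sample lies before or after that layer. This distribution gives each slot probability at most $1/(cn)$. Put $\nu_j=\mathbb E\,\xi(a_j)$. Half of the samples have odd numbers, so
$$\mathbb E Z(\xi)=\frac N2\sum_{j=1}^m\mathbb E|\xi(a_j)-\xi(a_{j-1})|\ge\frac N2(\nu_m-\nu_0).$$

By Hoeffding's inequality, $Z(\xi)<\mathbb EZ(\xi)-\varepsilon N$ has probability at most
$$\exp(-2\varepsilon^2c^2dn/m)\le e^{-2(m+1)n}.$$
The same bound applies to the event that there are more than $mN/2+\varepsilon N$ odd-numbered good samples. There are $3^{(m+1)n}$ maps ξ, so with probability at least 9/10 none of these events occurs. Assume this, and that at most $\varepsilon N$ samples are discarded. Then
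$$|S|\le mN/2+\varepsilon N+8dn+m+1\le(\tfrac12+\varepsilon)mN,$$
where we used $8dn=\frac25\varepsilon mN$.

Let x be a level function and put $\xi(a)=x(\bar a)$. At least $cn\nu_0/2$ slots a in layer 0 have $\xi(a)\ne0$. For each of them, S contains d edge-disjoint paths from s to $\bar a$ through its gate, and each path has a counted edge. These contribute at least $N\nu_0/2$ to the cost. Similarly, layer m contributes at least $N(2-\nu_m)/2$. The sample edges contribute at least $Z(\xi)-\varepsilon N$. Hence $\mathrm{cost}_S(x)\ge N-2\varepsilon N=\lambda$, and S is feasible. □

**Lemma 9.** *If the game satisfies (∗), then with probability at least 9/10 every set U of label vertices with at most K vertices in each slot spans at most $(|U|+n)/(1-3\varepsilon)$ edges.*

**Proof.** Fix U and view it as a list of labels for each slot. For one sample, let X be the number of pairs from the lists of its two slots that its constraint accepts. These pairs form a matching, so $X\le K$.

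Fix $k\in[K]$. Let every variable independently choose a uniform slot of its own in the relevant layer, and then a uniform k-tuple of distinct labels from that slot's list. If the list is too short, it takes an arbitrary tuple. The expected satisfied fraction is at least $K^{-2k}\Pr[X\ge k]$. By (∗), for large q,
$$\Pr[X\ge k]\le2K^{2k}(q-K)^{-k(1-2\varepsilon)}\le(2q^{1-3\varepsilon})^{-k}.$$
It follows that $\mathbb E\,q^{(1-3\varepsilon)X}\le2$.

The $mdn$ samples are independent, and discarding only removes edges. By Markov's inequality, U violates the assertion with probability at most $2^{mdn}q^{-|U|-n}$. Moreover,
$$\sum_Uq^{-|U|}\le(1+1/q)^{q(m+1)n}\le e^{(m+1)n}.$$
The total failure probability is at most $(2^{md}e^{m+1}/q)^n\le1/10$. □

**Lemma 10.** *If the conclusion of Lemma 9 holds, then $\mathrm{OPT}\ge(1-7\varepsilon)mN$.*

**Proof.** Let S be feasible, and let U be the vertex set of its component containing s and t. Since $|S|\ge|U|-1$, we may assume $|U|\le mN$. An s–t path with at most one edge outside S lies in $G[U]$. Hence no f edges separate s from t in $G[U]$, and $G[U]$ contains λ edge-disjoint s–t paths. Suppose that j of them are spare paths.

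Call a slot *heavy* if more than K of its label vertices lie in U. There are at most $mN/K$ heavy slots. Let U′ be the set of label vertices of U in the other slots.

The retained samples form a graph of maximum degree at most Δ on the slots. Each non-spare path begins by entering a gate in layer 0, and at most d paths begin with the same gate. The path uses at least m sample edges. The first m of them stay within distance m of its initial slot. Consequently, the number of paths whose first m sample edges touch a heavy slot is at most
$$\frac{mN}{K}\,(\Delta+1)^m\,d=\varepsilon N.$$
Thus U′ spans at least $m((1-3\varepsilon)N-j)$ edges. By Lemma 9,
$$|S|\ge|U'|+jm\ge(1-3\varepsilon)^2mN-n\ge(1-7\varepsilon)mN.\qquad\square$$

The construction takes randomized polynomial time. The ratio of the bounds in Lemmas 10 and 8 tends to 2 as ε tends to 0. We have proved the following.

**Theorem 11.** *Unless NP ⊆ BPP, ARCP with r = 1 has no polynomial α-approximation algorithm for any constant α < 2, even in simple graphs.*

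### 4.3. No constant factor for r = 2

Here the roles of the two cases are reversed. A good labeling of the game will give many cheap attacks, and guarding against all of them will be expensive. In the other case a small set will be feasible. To prove this we use Hilbert's inequality [11]: for all finite real sequences a and b,
$$\sum_{p\ne p'}\frac{a_pb_{p'}}{p'-p}\le\pi\,\|a\|_2\|b\|_2 .$$
Given numbers $\alpha_p,\beta_p\in[0,1]$, apply it to the indicators of $\alpha_p>u$ and of $\beta_p>u$. Bounding the geometric mean by the arithmetic mean and integrating over $u\in[0,1]$ gives
$$\sum_{p<p'}\frac{\min\{\alpha_p,\beta_{p'}\}-\min\{\beta_p,\alpha_{p'}\}}{p'-p}\le\frac\pi2\sum_p(\alpha_p+\beta_p).\tag{2}$$

**The construction.** Fix an integer $P\ge2$ and let $\Omega=\{0,\dots,2P-1\}$. The matrix T moves a symbol a to each of $a-1$ and $a+1$ that lies in Ω with probability 1/3, and otherwise keeps it. For $y=(v,z)\in Y$, let $y-j$ be obtained by subtracting j modulo 2P from every coordinate of z. Put
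$$B=\sum_{1\le p<p'\le P}\frac1{p'-p}=P(H_P-1),\qquad\Lambda=B+2P,\qquad\delta=\frac1{4\Lambda}.$$
Let $\kappa=\Gamma_{-\rho}(\delta,\delta)/2$, and fix an integer $M\ge\Lambda/\kappa$. Choose $\gamma\le1/(2MP)$ so that Lemma 6 holds with $\eta=\min\{\kappa,\delta/(3P)\}$.

Given a unique game, let $V=\{s,t\}\cup([P]\times Y)$. For each outcome of the random choices in the T-test, with probability ω and output $(y,y')$, add

- **(A)** for each p, a path $s,(p,y),t$ of weight $2\omega$;
- **(B)** for all $p<p'$, a path $s,(p,y),(p',y-(p'-p-1)),t$ of weight $\omega/(p'-p)$;
- **(C)** for each p, an edge joining $(p,y)$ to $(p,y')$ of weight $M\omega$, unless it is a loop.

The weights have a common denominator L of polynomial size. An object of weight u stands for $Lu$ copies, each with its own edges. The paths of types A and B have total weight Λ. Put $\lambda=(\Lambda-1)L$. In the next two proofs, costs and cardinalities are measured in units of L.

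**Lemma 12.** *If the game has value at most γ, then $\mathrm{OPT}\le4PL$.*

**Proof.** Let S consist of all paths of type A, and let x be a level function. Then $\mathrm{cost}_S(x)$ is the average over w of the cost computed with the test conditioned on w.

Apply Lemma 6 to the indicators of $x(p,\cdot)=\ell$ and $x(p,\cdot)=\ell'$, for every p and the three pairs of levels with $\ell'\ge\ell+2$. All but a δ fraction of the w satisfy all 3P conclusions. We show that each such w has conditional cost at least $(1-2\delta)\Lambda$. This suffices, since $(1-\delta)(1-2\delta)\Lambda\ge\Lambda-1$.

Let $\mu_p$ be the conditional distribution of $x(p,y)$. It is also the conditional distribution of $x(p,y')$, and of $x(p,y-j)$ for every j. If some $\mu_p$ gives mass at least δ to each of two levels at distance at least two, then the edges of type C already cost $M\kappa\ge\Lambda$. Assume that this does not happen.

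Write $\alpha_p=\mu_p(1)$ and $\beta_p=\mu_p(2)$. We claim that the expected number of steep edges on the path of type B for $p<p'$ is at least
$$1-\min\{\alpha_p,\beta_{p'}\}+\min\{\beta_p,\alpha_{p'}\}-2\delta.\tag{3}$$
The path has a steep edge unless its levels are 0, 1, 2, 3. That event has probability at most $\min\{\alpha_p,\beta_{p'}\}$. This proves (3) when $\min\{\beta_p,\alpha_{p'}\}<\delta$.

Otherwise our assumption gives $\mu_p(0)<\delta$ and $\mu_{p'}(3)<\delta$. The first edge is then steep with probability at least $1-\alpha_p-\delta$, and the last with probability at least $1-\beta_{p'}-\delta$. The sum of these bounds is at least (3), because
$$1-\max\{\alpha_p,\beta_{p'}\}\ge\min\{\beta_p,\alpha_{p'}\}.$$
This proves the claim.

By (2) and (3), the paths of type B cost at least $(1-2\delta)B-\frac\pi2\sum_p(\alpha_p+\beta_p)$. A path of type A costs two if its middle vertex has level 1 or 2, and one otherwise. These paths therefore cost $2P+2\sum_p(\alpha_p+\beta_p)$. Since $\pi/2<2$, the total is at least $(1-2\delta)\Lambda$. □

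**Lemma 13.** *If the game has value at least 1 − γ, then $\mathrm{OPT}\ge PL(H_P-13)/6$.*

**Proof.** Let σ be a labeling of value at least 1 − γ. Define heights
$$h(s)=0,\qquad h(p,y)=p+\hat\sigma(y),\qquad h(t)=3P+2,$$
and consider the 3P windows $x_0,\dots,x_{3P-1}$.

Along the middle edge of a path of type B, the height rises by 1 if $\hat\sigma(y)\ge p'-p-1$, and by $2P+1$ otherwise. Since $\hat\sigma(y)$ is uniform in Ω, paths of the first kind have total weight at least $B/2$.

The height thus increases along every path of type A or B, so each has at most one steep edge in any window. A path of the first kind has no steep edge in the window $\theta=h(p,y)-1$.

By (1), an edge of type C can be steep only if σ violates e or e′. Such edges have total weight at most $2\gamma MP\le1$.

Let S be any feasible set. Each of its edges is gentle in at most three windows. Summing Lemma 2 over the windows gives
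$$3P(\Lambda-1)\le3P(\Lambda+1)-B/2+3|S|.$$
Hence $|S|\ge B/6-2P=P(H_P-13)/6$. □

The ratio of the two bounds is $(H_P-13)/24$, which is unbounded in P.

**Theorem 14.** *Assume the Unique Games Conjecture and P ≠ NP. Then ARCP with r = 2, with parallel edges allowed, has no polynomial constant-factor approximation algorithm.*

### 4.4. Three or more recovery edges

Given a formula built from variables by AND and OR, let opt be the least number of true variables in a satisfying assignment. For every $\varepsilon\in(0,1)$, it is NP-hard to approximate opt within $2^{\log^{1-\varepsilon}\ell}$, where ℓ is the size of the formula [3,9]. We view this as a minimum label path problem (see [12]), and show that three recovery edges can simulate the labels.

**Theorem 15.** *For every $\varepsilon\in(0,1)$, it is NP-hard to approximate ARCP with r = 3 within $2^{\log^{1-\varepsilon}|E|}$ when parallel edges are allowed.*

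**Proof.** Represent a formula on n variables by a series–parallel graph J with terminals s and t, using series composition for AND and parallel composition for OR. The edges of J are labeled by variables. A set of variables satisfies the formula exactly when the edges with these labels connect s to t.

Subdivide each edge of J by $6n+3$ vertices. Let U be the set of all non-terminal vertices of the subdivision, and put $\lambda=|U|+1$. Replace every edge of the subdivision by a *bundle* of λ parallel edges. For each variable i add a vertex $y_i$, joined to s by a bundle. For $u\in U$, put $y(u)=y_i$ if u subdivides an edge labeled i, and $y(u)=s$ otherwise. Add two single edges $y(u)u$ and $ut$ for each $u\in U$.

It suffices to show that $\mathrm{opt}\le\mathrm{OPT}\le\mathrm{opt}+2$.

Let I be a satisfying set. Let S contain one edge $sy_i$ for each $i\in I$, and two more edges completing an s–t path. Suppose that $\mathrm{cost}_S(x)\le|U|$. No bundle is steep, so $x(y(u))\le1$ for all u. Hence at least one of the single edges $y(u)u$, $ut$ is steep for each u, and this accounts for the whole cost. In particular $x(y_i)=0$ for all $i\in I$. Take an s–t path in J with labels in I. Its subdivision contains a vertex u of level 2, and $x(y(u))=0$. Both single edges of u are steep, a contradiction. So S is feasible.

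Conversely, let S be feasible. Since $\mathrm{opt}\le n$, we may assume $|S|\le n$. Let I be the set of those i for which S touches $y_i$, so that $|I|\le|S|$. Suppose that I is not satisfying. Give level 0 to the vertices of J reachable from s by labels in I, and level 4 to its other vertices. If both ends of an edge of J have the same level, give that level to its subdivision vertices.

Every other edge of J has a label outside I. Since S touches at most 2n vertices, such an edge has three consecutive untouched subdivision vertices. Starting from its end of level 0, give them levels 1, 2, 3, with level 0 before them and level 4 after them. Finally, give $y_i$ level 0 if $i\in I$, and level 1 otherwise.

All vertices touched by S have level 0 or 4, so S has no gentle edge. No bundle is steep, and exactly one of $y(u)u$, $ut$ is steep for each u. The cost is $|U|<\lambda$, contradicting Lemma 2. □

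**Proposition 16.** *For every fixed r ≥ 4 and $\varepsilon\in(0,1)$, it is NP-hard to approximate ARCP within $|E|^{1-\varepsilon}$ when parallel edges are allowed.*

**Proof.** By [4], it is NP-hard to decide whether a graph with $m_0$ edges has a set of at most b edges meeting all s–t paths of length at most r. Here $b\le m_0$. Take K copies of this graph that share only s and t, and put $f=K(b+1)$. Add an edge $st$, as in [2], and f + 1 internally disjoint s–t paths of length r + 1.

Suppose that there is no such set. If $st$ is among at most f failed edges, then some copy suffers at most b failures and retains a path of length at most r. So OPT = 1.

Suppose that there is such a set. Any S with $|S|<K$ is defeated by deleting S, the edge $st$, and this set in every copy. So OPT ≥ K. Since $|E|=O(Km_0)$, the choice $K=m_0^{\lceil2/\varepsilon\rceil}$ proves the claim. □

### 4.5. Deciding feasibility

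**Proposition 17.** *For every fixed r ≥ 1, deciding whether a given set is feasible is coNP-complete when parallel edges are allowed.*

**Proof.** Lemma 2 gives membership in coNP. It is NP-hard to decide whether three vertices s, u, t of a connected graph can be pairwise separated by deleting at most f edges [6]. Let S be the edge set of such a graph. Add an s–t path of r + 1 bundles, each of λ parallel edges, whose first inner vertex is u and whose other inner vertices are new.

A level function of cost at most f has no steep bundle, so it gives u level 1. Its counted edges in S then separate s, u and t in the original graph. Conversely, take a partition into three parts containing s, u and t, respectively, with at most f crossing edges. Give the parts levels 0, 1 and r + 1, and give the new vertices levels $2,\dots,r$ in order. This level function has cost at most f. □

## 5. Conclusions

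When the number of failures is unbounded, a single recovery edge already makes ARCP hard: its best constant approximation ratio is exactly 2, unless NP ⊆ BPP. With parallel edges, and under the assumptions stated above, a second recovery edge rules out constant ratios and a third rules out polylogarithmic ones. The following questions remain.

- Is the logarithmic ratio for r = 2 optimal? Theorem 14 excludes only constants.
- Can the reduction for r = 1 be made deterministic?
- What are the best ratios for r = 2 and r = 3 in simple graphs? Subdividing parallel edges changes the number of recovery edges needed, so our lower bounds do not transfer directly.

## References

[1] D. Adjiashvili, Fault-tolerant shortest paths – beyond the uniform failure model, arXiv:1301.6299, 2013.

[2] D. Adjiashvili, R. Zenklusen, An s–t connection problem with adaptability, Discrete Applied Mathematics 159 (2011) 695–705.

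[3] M. Alekhnovich, S. Buss, S. Moran, T. Pitassi, Minimum propositional proof length is NP-hard to linearly approximate, Journal of Symbolic Logic 66 (2001).

[4] G. Baier, T. Erlebach, A. Hall, E. Köhler, P. Kolman, O. Pangrác, H. Schilling, M. Skutella, Length-bounded cuts and flows, ACM Transactions on Algorithms 7 (2010).

[5] C. Büsing, Recoverable robust shortest path problems, Networks 59 (2012).

[6] E. Dahlhaus, D.S. Johnson, C.H. Papadimitriou, P.D. Seymour, M. Yannakakis, The complexity of multiterminal cuts, SIAM Journal on Computing 23 (1994).

[7] I. Dinur, S. Khot, G. Kindler, D. Minzer, M. Safra, Towards a proof of the 2-to-1 games conjecture?, in: STOC, 2018.

[8] I. Dinur, E. Mossel, O. Regev, Conditional hardness for approximate coloring, SIAM Journal on Computing 39 (2009). Numbering as in arXiv:cs/0504062.

[9] I. Dinur, S. Safra, On the hardness of approximating label-cover, Information Processing Letters 89 (2004).

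[10] A. Ene, J. Vondrák, Y. Wu, Local distribution and the symmetry gap: approximability of multiway partitioning problems, in: SODA, 2013.

[11] G.H. Hardy, J.E. Littlewood, G. Pólya, Inequalities, second ed., Cambridge University Press, 1952.

[12] R. Hassin, J. Monnot, D. Segev, Approximation algorithms and hardness results for labeled connectivity problems, Journal of Combinatorial Optimization 14 (2007).

[13] S. Khot, On the power of unique 2-prover 1-round games, in: STOC, 2002.

[14] S. Khot, G. Kindler, E. Mossel, R. O'Donnell, Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?, SIAM Journal on Computing 37 (2007).

[15] S. Khot, D. Minzer, M. Safra, Pseudorandom sets in Grassmann graph have near-perfect expansion, Annals of Mathematics 198 (2023).

[16] S. Khot, O. Regev, Vertex cover might be hard to approximate to within 2 − ε, Journal of Computer and System Sciences 74 (2008).

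[17] E. Lee, Improved hardness for cut, interdiction, and firefighter problems, in: ICALP, 2017. arXiv:1607.05133.

[18] E. Lee, P. Manurangsi, Hardness of approximating bounded-degree Max 2-CSP and independent set on k-claw-free graphs, in: ITCS, 2024. arXiv:2309.04099.

[19] A.R. Mahjoub, S.T. McCormick, Max flow and min cut with bounded-length paths: complexity, algorithms, and approximation, Mathematical Programming 124 (2010).

[20] R. Manokaran, J. Naor, P. Raghavendra, R. Schwartz, SDP gaps and UGC hardness for multiway cut, 0-extension, and metric labeling, in: STOC, 2008.

[21] OpenAI, The Unique Games Theorem, preprint, github.com/openai/math, 2026.

[22] A. Schrijver, Combinatorial Optimization: Polyhedra and Efficiency, Springer, 2003.

[23] O. Svensson, Hardness of vertex deletion and project scheduling, Theory of Computing 9 (2013).

[24] L. Trevisan, Non-approximability results for optimization problems on bounded degree instances, in: STOC, 2001.
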